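# THE COST OF NORMAL SUPPORT IMBALANCE: POLYLOGARITHMIC, INTERMEDIATE, AND POLYNOMIAL BOUNDS FOR UNLABELED UNIFORM REGIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many observations of a normal regime does an anomaly detector need in order to protect it from false alarms, without accepting much more than the normal region? We study at most $K$ unlabeled regimes, each uniform on an unknown set from a known family. Observations are independent, and imbalance and overlap are unrestricted. Standard uniform convergence asks for about $K$ observations per regime. For boxes or balls in fixed dimension, we show that polylogarithmically many suffice. With high probability, our detector has zero false-positive rate in every regime and accepts at most $1+\eta$ times the normal volume, for any fixed $\eta>0$. For boxes in $\log_2K$ dimensions, every detector needs $K^{1/25}$ observations per regime or loses a factor $K^{1/25}$ in volume, although $O(\log K)$ labeled observations suffice. For parallelepipeds of polynomial precision in dimensions two and three, the larger of the two costs is superpolylogarithmic but subpolynomial. The bounds are worst-case and information-theoretic, and hold for large $K$.

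## 1 INTRODUCTION

Normal-only detectors learn from data in which some operating regimes are far better represented than others. Anonymous (2027) calls the resulting uneven coverage *Normal Support Imbalance* and shows that weakly supported normal observations raise more false alarms. Their calibration lowers the mean false-positive gap across support bins from 33.25 to 27.43 percentage points, and its analysis assumes a location-shift model for the scores. They leave open how to improve coverage and calibration together. Can any detector protect all normal regimes at once, and how much support does each regime then need?

Accepting everything prevents false alarms, so we also charge a detector for the volume it accepts. The classical solution takes the smallest union of $K$ sets containing the training data. Its analysis protects an individual regime only when that regime's sample exceeds the capacity of the whole model, which is at least linear in $K$. A weak regime can otherwise be explained away as stray observations from the others.

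We show that geometry determines whether this obstacle is real. The *cost* of a family of shapes is the least $s$ such that $s$ observations per regime give volume ratio at most $s$ and false-positive rate at most $1/2$ in every regime.

| Uniform regimes, independent observations | Cost |
|---|---|
| Boxes or balls, fixed dimension | $(\log K)^{\Theta(1)}$ |
| Parallelepipeds of polynomial precision, dimension 2 or 3 | between $(\log K)^{\omega(1)}$ and $K^{o(1)}$ |
| Boxes, dimension $\log_2K$ | $K^{\Theta(1)}$ |

Within this model, we make three contributions:

- **Protection under arbitrary imbalance.** We give a detector for any family of finite VC dimension, with a volume guarantee governed by the family's *halo function*. For boxes and balls in fixed dimension, it reduces the required support from about $K$ to polylogarithmic.
- **A barrier with many channels.** With $\log_2K$ channels, no detector has subpolynomial cost. Regime labels remove the barrier. So does mild imbalance with a known density floor.
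- **A price for correlated channels.** Allowing linear correlation between just two channels already rules out polylogarithmic cost. Kakeya estimates keep the cost subpolynomial in dimensions two and three.

## 2 PROBLEM FORMULATION

### 2.1 NORMAL REGIMES

Let $|E|$ denote Lebesgue measure in $\mathbb R^d$. Let $\mathcal B$ be a family of sets of finite positive volume, with VC dimension at most $v$, where $v\ge1$. Boxes are axis-parallel, and all concrete shapes are closed.

An *instance* consists of at most $K$ regimes $B_i\in\mathcal B$ and an arbitrary schedule $z_1,\dots,z_n$. The observations $X_t$ are independent, with $X_t$ uniform on $B_{z_t}$. Regime $i$ has *support* $n_i=\#\{t:z_t=i\}$, and the *normal region* is $U=\bigcup_iB_i$.

A detector knows $\mathcal B$ and $K$, sees $X_1,\dots,X_n$, and returns an acceptance set $A$. It may be randomized. Any learned score with a threshold defines such a set. Its false-positive rate in regime $i$ is
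$$\mathrm{FPR}_i=|B_i\setminus A|/|B_i|.$$

### 2.2 THE COST OF IMBALANCE

Let $\rho\ge1$. An *$(m,\rho)$-detector* satisfies
$$\max_i\mathrm{FPR}_i\le\tfrac12\qquad\text{and}\qquad|A|\le\rho|U|$$
with probability at least $2/3$, on every instance with $\min_in_i\ge m$. We write $\mathrm{cost}(\mathcal B,K)$ for the least integer $s$ for which an $(s,s)$-detector exists.

The lenient level $1/2$ strengthens our lower bounds. Our main detector achieves level zero.

## 3 METHOD

### 3.1 OVERVIEW

A small-volume cover of the data may miss some regimes. Its capacity limits how many it can miss, and it nearly covers all the others. Near coverage is not enough, because the remainder of a dominant regime can outnumber an entire weak regime.

We therefore complete every shape that is nearly covered. Completed regimes produce no further unexplained observations. We can then repeat on fresh data with a much smaller capacity, until no regime is left.

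### 3.2 HALO COMPLETION

For $0<\varepsilon\le1/2$, define
$$\mathrm{Hal}_\varepsilon(E)=E\cup\bigcup\{B\in\mathcal B:|B\setminus E|\le\varepsilon|B|\},\qquad\Phi(\varepsilon)=\sup_{0<|E|<\infty}\frac{|\mathrm{Hal}_\varepsilon(E)|}{|E|}.$$
Up to parametrization, $\Phi$ is the halo function of differentiation theory. It bounds the volume cost of one completion.

### 3.3 THEORETICAL GUARANTEE

Algorithm 1 in Appendix A alternates covering and completion.

**Theorem 1 (Protection of every regime).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\beta\in(0,1/2]$ with $\Phi(\varepsilon)<\infty$. Let $L\ge1$ and $G$ be integers, and set $r$ as follows:*
$$G\ge\frac C\varepsilon\Big(v\log(2K)\log\frac1\varepsilon+\log\frac1\beta\Big),\qquad r=\Big\lfloor\frac{\log K}{L\log G}\Big\rfloor+1.\tag{1}$$
*If every regime has support at least $rG^{2L}$, then with probability at least $1-\beta$, Algorithm 1 returns a set $A$ with*
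$$U\subseteq A\qquad\text{and}\qquad|A|\le(1+2/L)\,\Phi(\varepsilon)^r\,|U|.$$

The guarantee does not depend on the total sample size, the ratios $n_i/n_j$, or any separation between regimes. It also holds if $X_t$ has any law on $B_{z_t}$ with density at least $b/|B_{z_t}|$, provided $\varepsilon$ is replaced by $b\varepsilon$ in (1). All proofs are in Appendix B.

## 4 THREE REGIME GEOMETRIES

### 4.1 A FIXED NUMBER OF CHANNELS

A box models a regime whose channels vary independently over their own ranges.

**Theorem 2 (Polylogarithmic cost).** *Fix $d$, and let $\mathcal B$ be all boxes or all balls in $\mathbb R^d$.*

*(a) For each $\eta\in(0,1)$ and all large $K$, support $(\log K)^{O(d/\eta)}$ suffices to achieve $U\subseteq A$ and $|A|\le(1+\eta)|U|$ with probability at least $1-1/K$.*

*(b) Every $(m,\rho)$-detector satisfies $m\ge\log K/(2\log(C_d\rho))$.*

### 4.2 MANY CHANNELS

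**Theorem 3 (Polynomial cost).** *Let $K=2^d$ and let $\mathcal B$ be all boxes in $\mathbb R^d$. For large $d$,*
$$K^{1/25}\le\mathrm{cost}(\mathcal B,K)\le K^{1+o(1)}.$$
*The lower bound already holds for the $3^d$ boxes in $[0,2]^d$ with integer corners. With regime labels, support $O(\log K)$ suffices for ratio $1$.*

The lower bound applies to every representation, memory, and calibration rule. The next result shows that it depends on imbalance.

**Proposition 1 (Bounded imbalance).** *Let $\mathcal B$ have $N\ge2$ members. Suppose the detector knows $\lambda>0$ such that $n_i\ge\lambda|B_i|$ for all $i$, and put $R=n/(\lambda|U|)$. Then support $8\log_2(3KN)$ suffices for ratio $(1+8\log_2N)R$.*

Here $R$ compares the average sampling density with its known floor. For the finite family in Theorem 3, polylogarithmic $R$ therefore gives polylogarithmic support and ratio.

### 4.3 CORRELATED CHANNELS

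Linear mixing of channels turns boxes into parallelepipeds. Let $\mathcal P_K$ consist of the parallelepipeds in $[-K,K]^d$ that contain a ball of radius $1/K$. A *$\delta$-tube* is the $\delta$-neighborhood of a unit segment. We use the following Kakeya estimate.

**(K$_d$)** For all $\gamma,\lambda>0$ there is $c>0$ such that the following holds for all small $\delta$. If $\mathbb T$ is a family of $\delta$-tubes in the unit ball with $\delta$-separated directions, and $Y(T)\subseteq T$ satisfies $|Y(T)|\ge\lambda|T|$, then $|\bigcup_TY(T)|\ge c\delta^\gamma\sum_T|T|$.

This holds for $d=2$ (Córdoba, 1977) and $d=3$ (Wang & Zahl, 2025, Theorem 1.2). Kulkarni (2026) reports a manuscript resolving the Kakeya conjecture in all dimensions. We do not rely on it.

**Theorem 4 (Intermediate cost).** *Fix $d\ge2$.*

*(a) If (K$_d$) holds, in particular if $d\in\{2,3\}$, then $\mathrm{cost}(\mathcal P_K,K)=K^{o(1)}$.*

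*(b) For every integer $j\ge1$ there is $c_j>0$ such that every $(m,\rho)$-detector for $\mathcal P_K$, with $m,K\ge2$, satisfies*
$$\rho\ge c_j\Big(\frac{\log K}{\log^3m}\Big)^j.$$

Part (b) is unconditional. It shows that the cost eventually exceeds every power of $\log K$. It also shows that a constant ratio requires support $\exp(\Omega((\log K)^{1/3}))$.

## 5 RELATED WORK

**Minimum-volume sets.** Scott & Nowak (2006) analyze minimum-volume estimation through uniform convergence. Gao et al. (2025) give efficient approximations for unions of $K$ balls, with sample size linear in $K$. Both control coverage of the pooled distribution. Applying the VC bound for unions (Blumer et al., 1989) to one regime requires support of order $vK\log K$. We know of no earlier sublinear guarantee for every unlabeled regime under unrestricted imbalance and overlap.

**Guarantees for subpopulations.** Hashimoto et al. (2018) protect unobserved groups by optimizing over all subpopulations of a given mass. Barber et al. (2021) show the limits of such protection for prediction sets. Our regimes have structure but no lower bound on their mass. Retiring a fraction of the distributions in each round is an idea from collaborative learning (Blum et al., 2017), where the learner samples each distribution separately. Halo completion lets us do this without labels.

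**Geometric tools.** We use the halo estimates of Solyanik (1993) and Hagelstein & Parissis (2014). The projective change of variables in Lemma 4 follows Tao (1999). Lemma 5 is a quantitative Nikodym-type construction, built from a standard binary Besicovitch construction (see Keich, 1999). Proposition 1 adapts Winnow (Littlestone, 1988) and online set cover (Alon et al., 2009).

## 6 CONCLUSION

In this model, whether Normal Support Imbalance can be corrected depends on the shapes of the regimes. For boxes and balls in fixed dimension, polylogarithmic support protects every regime at almost no cost in volume. Correlation between channels provably raises the cost, and logarithmically many channels make it polynomial.

## A TRAINING PROCEDURE

Let $\mathcal W_k$ consist of unions of at most $2k$ pieces. Each piece is a single point or a member of $\mathcal B$, and at most $K$ pieces are members of $\mathcal B$.

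**Algorithm 1: Cover and complete**

1. Assign each observation independently and uniformly to one of $r$ batches $S_r,\dots,S_1$. Set $H_r=\emptyset$.
2. For $j=r,\dots,1$:
   - Let $f_j(k)=\min\{|W\setminus H_j|:W\in\mathcal W_k,\ S_j\subseteq H_j\cup W\}$.
   - Choose $k_j\in\{G^{jL},G^{jL+1},\dots,G^{jL+L-1}\}$ to minimize $f_j(k)-f_j(Gk)$.
   - Let $W_j$ attain $f_j(k_j)$, and set $H_{j-1}=\mathrm{Hal}_\varepsilon(H_j\cup W_j)$.
3. Return $A=H_0$.

If a covering problem is infeasible, the output is arbitrary. For abstract families, we make the usual assumptions of measurability and attainment of minima. For our concrete families, minima are attained almost surely, by passing to bounding boxes or by compactness.

## B PROOFS

Constants $c,C$ may change between lines. They depend on $d$ in B.4 and B.6 and are absolute elsewhere.

### B.1 A Hitting Lemma

We need the usual $\varepsilon$-net theorem for observations that are not identically distributed.

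**Lemma 1.** *Let $X_1,\dots,X_N$ be independent, and let $\mathcal F$ have VC dimension at most $V$, where $V\ge1$. Suppose $\varepsilon\le1/2$ and $N\ge CV\varepsilon^{-1}\log(1/\varepsilon)$. With probability at least $1-2^{-\varepsilon N/4}$, every $F\in\mathcal F$ with $\sum_t\Pr(X_t\in F)\ge\varepsilon N$ contains an observation.*

*Proof.* Suppose such an $F$ is missed. By Chebyshev's inequality, an independent copy of the sample puts at least $\varepsilon N/2$ points in $F$ with probability at least $1/2$. Swap each $X_t$ with its copy by an independent fair coin. For a fixed trace on the $2N$ points, the chance of no hits in the sample and at least $\varepsilon N/2$ in the copy is at most $2^{-\varepsilon N/2}$. Sauer's lemma bounds the failure probability by $2(2eN/V)^V2^{-\varepsilon N/2}\le2^{-\varepsilon N/4}$. □

Unions of at most $k$ members of $\mathcal B$ have VC dimension $O(vk\log(2k))$ (Blumer et al., 1989). Sets of at most $2k$ points have VC dimension $2k$. Multiplying growth functions shows that $\mathcal W_k$ has VC dimension at most $Cvk\log(2K)$.

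### B.2 Proof of Theorem 1

Put $\nu_i=2n_i/r$ and $\nu(I)=\sum_{i\in I}\nu_i$, so that $\nu_i\ge2G^{2L}$. By Chernoff bounds, every batch has between $\nu_i/4$ and $\nu_i$ observations from every regime $i$, except with probability $2Kre^{-G^2/8}\le\beta/2$. Condition on such an assignment. The observations remain independent.

**Every regime is completed.** Let $I_j=\{i:B_i\not\subseteq H_j\}$, and note that $I_{j-1}\subseteq I_j$. We show that, except with probability $\beta/2$,
$$\#I_j<G^{jL}\quad(0\le j\le r),\qquad\nu(I_{j-1})\le Gk_j\quad(1\le j\le r).\tag{2}$$
The first bound holds at $j=r$ by the choice of $r$. Suppose it holds at $j\ge1$, and condition on the batches already used. This fixes $H_j$ and $I_j$. The covering problems in round $j$ are feasible, using $\bigcup_{i\in I_j}B_i$.

Fix a candidate $k$ for $k_j$ and a set $I\subseteq I_j$ with $\nu(I)>Gk$. Batch $j$ has at least $Gk/4$ observations from $I$. Apply Lemma 1 to these observations and the complements of $H_j\cup W$, for $W\in\mathcal W_k$. By (1), except with probability $\beta4^{-k}/2$, no feasible $W\in\mathcal W_k$ satisfies
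$$|B_i\setminus(H_j\cup W)|>\varepsilon|B_i|\quad\text{for all }i\in I.\tag{3}$$
There are at most $2^{\#I_j}\le2^k$ choices of $I$. Candidates $k$ are distinct across rounds, so the total failure probability is at most $\sum_{k\ge1}\beta2^{-k}/2=\beta/2$.

By the definition of the halo, (3) holds for $W=W_j$ and $I=I_{j-1}$. Hence $\nu(I_{j-1})\le Gk_j\le G^{(j+1)L}$. Dividing by $2G^{2L}$ gives $\#I_{j-1}<G^{(j-1)L}$, which completes the induction. In particular, $I_0=\emptyset$ and $U\subseteq A$.

**Little volume is spent.** Let $u_j=|U\setminus H_j|$. Set $H_{-1}=H_0$, so that $I_{-1}=\emptyset$ and $u_{-1}=u_0=0$.

For $a\in\{1,2\}$, we can cover $S_j\setminus H_j$ by the sets $B_i$ with $i\in I_j\setminus I_{j-a}$, together with the individual observations in $S_j$ from $I_{j-a}$. This cover uses fewer than $G^{jL}$ sets and at most $\nu(I_{j-a})$ points. Its sets lie in $U\cap H_{j-a}$, so its volume outside $H_j$ is at most $u_j-u_{j-a}$.

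By (2), $\nu(I_{j-1})\le Gk_j$ and $\nu(I_{j-2})\le G^{jL}$. Therefore
$$f_j(Gk_j)\le u_j-u_{j-1},\qquad f_j(G^{jL})\le u_j-u_{j-2}.$$
The $L$ differences compared by the algorithm sum to at most $f_j(G^{jL})$. The algorithm picks the smallest, so
$$f_j(k_j)\le(u_j-u_{j-1})+(u_j-u_{j-2})/L.$$
Summing gives $\sum_jf_j(k_j)\le(1+2/L)|U|$. Iterating $|H_{j-1}|\le\Phi(\varepsilon)\big(|H_j|+f_j(k_j)\big)$ proves the theorem.

Uniformity was used only to give the uncovered set in (3) probability at least $\varepsilon$ in each regime of $I$. Under the density lower bound of Section 3.3, that probability is at least $b\varepsilon$. □

### B.3 Masking a Regime

Let $\Pi(B,M)$ consist of a Poisson number, with mean $M$, of independent uniform points in $B$. We write $+$ for the union of independent samples. A random instance with unordered sample $\Xi$ is an *$(M,\beta)$-mask* for $B$ if
$$\mathrm{TV}\big(\Xi,\ \Xi+\Pi(B,M)\big)\le\beta.$$

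**Lemma 2.** *Suppose $B\in\mathcal B$ has a $(100m,0.1)$-mask. Suppose that, with probability at least $0.9$, this mask has fewer than $K$ regimes, all with support at least $m$, and normal volume below $|B|/(2\rho)$. Then no $(m,\rho)$-detector exists.*

*Proof.* Present the observations in uniformly random order. On the mask alone, such a detector has $|A|<|B|/2$ with probability at least $0.9\cdot2/3=0.6$. The sample $\Pi(B,100m)$ has at least $m$ points with probability at least $0.98$. After it is added, $B$ must be half covered, so $|A|\ge|B|/2$ with probability at least $0.88\cdot2/3>0.58$. The two samples thus have total variation distance above $0.18$, a contradiction. □

We build masks from heavily sampled regimes, called *screens*, and lightly sampled regimes, called *decoys*. Let $U_0$ be a union of $K_0$ screens. For a random decoy $D\in\mathcal B$ and $x\notin U_0$, put
$$w(x)=\mathbb E\Big[\frac m{|D|}\Big(\frac{|D\cap U_0|}{|D|}\Big)^{m-1}\mathbf 1_D(x)\Big].$$
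This is the density of the event that exactly one of $m$ observations from $D$ leaves $U_0$, and lands at $x$.

**Lemma 3.** *Suppose $w\ge\sigma/|B|$ on $B\setminus U_0$, and that $B$ and all decoys have volume at least $v_0>0$. Give each screen a Poisson number of observations with mean $M'$. Add a Poisson number, with mean $\Lambda$, of independent decoys with $m$ observations each. This is an $(M,\beta)$-mask for $B$ with*
$$\beta=\frac M{\sqrt{\Lambda\sigma}}+(2\Lambda m+M)\sqrt{\frac{|U_0|}{M'v_0}}.\tag{4}$$

*Proof.* First consider the points outside $U_0$. Decoys with exactly one such point produce a Poisson process of intensity $\Lambda w$, independent of the other decoys. Adding $\Pi(B,M)$ raises this intensity by $M/|B|$ on $B\setminus U_0$. The KL divergence of a Poisson process of intensity $g+h$ from one of intensity $g$ is at most $\int h^2/g$. Here this is at most $M^2/(\Lambda\sigma)$, and Pinsker's inequality gives the first term.

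The screens produce a Poisson process $Z$ with intensity $g\ge M'/|U_0|$ on $U_0$. Adding one point with density $h$ on $U_0$ gives the likelihood ratio $\sum_{x\in Z}h(x)/g(x)$, whose variance is $\int h^2/g$. A uniform point of $D\cap U_0$ therefore changes the law of $Z$ by at most $\sqrt{|U_0|/(M'|D\cap U_0|)}$.

Condition on the decoys, the sample counts of the decoys and of $B$, and all their points outside $U_0$. Delete their points inside $U_0$ one at a time. A point of $D$ lies inside with probability $|D\cap U_0|/|D|$, so its expected contribution to the total variation is at most $\sqrt{|U_0|/(M'v_0)}$. The same holds for points of $B$. The two samples have $\Lambda m$ and $\Lambda m+M$ non-screen points on average. After the deletions, each consists of its outside points and an independent $Z$. The triangle inequality gives (4). □

**Corollary 1.** *Under the hypotheses of Lemma 3, let $\Lambda=10^8m^2/\sigma$. No $(m,\rho)$-detector exists if*
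$$K>K_0+100\Lambda\qquad\text{and}\qquad|U_0|+100\Lambda\,\mathbb E|D\setminus U_0|<\frac{|B|}{2\rho}.$$

*Proof.* Take $M=100m$ and $M'$ large. Apply Markov's inequality to the number of decoys and to their volume outside $U_0$, then use Lemma 2. □

### B.4 Proof of Theorem 2

**(a)** For boxes and balls, $\Phi(\varepsilon)\le1+C\varepsilon^{1/(d+1)}$ for small $\varepsilon$ (Solyanik, 1993; Hagelstein & Parissis, 2014, Theorems 1 and 3). These estimates concern open shapes. They apply to closed shapes after a slight enlargement, with $2\varepsilon$ in place of $\varepsilon$.

In Theorem 1, take
$$\beta=1/K,\qquad L=\lceil4/\eta\rceil,\qquad\varepsilon=(\log K)^{-2d-2},\qquad G=\lceil(\log K)^{2d+4}\rceil.$$
For large $K$, condition (1) holds and $r\le\log K$. Thus $\Phi(\varepsilon)^r\le e^{C/\log K}$, which gives the claim.

**(b)** Fix $B\in\mathcal B$ of volume $1$. Consider the at most $Ch^{-d}$ cells of a grid of mesh $h\le1$ that meet $B$. Put a screen of volume $qh^d$ in each cell, where $q=c/\rho$. Let $D$ be a member of volume $Ch^d$ containing a uniformly chosen cell.

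Then $w\ge\sigma:=(cq)^m$ on $B\setminus U_0$, for every $h$. Take $\Lambda$ from Corollary 1 and set $h^d=q/\Lambda$. The volume in that corollary is at most $Cq<1/(2\rho)$, if the constant in $q$ is small enough. Also $K_0+100\Lambda\le C\Lambda/q\le(C\rho)^{2m}$. A detector can therefore exist only if $K\le(C\rho)^{2m}$. □

### B.5 Proofs of Theorem 3 and Proposition 1

**Theorem 3, upper bounds.** Accept a minimum-volume union of at most $K$ boxes or points containing the sample. Its volume is at most $|U|$. Applying Lemma 1 with $\varepsilon=1/2$ to each regime shows that support $O(dK\log K)$ suffices. With labels, accept the bounding box of each regime's observations. The same lemma then requires only support $O(d+\log K)$.

**Theorem 3, lower bound.** Let $B=[0,2]^d$, and index its unit cells by $\{0,1\}^d$. The screens are the cells in which one of the two symbols occurs at most $3d/8$ times. By Hoeffding's inequality,
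$$K_0=|U_0|\le2e^{-d/32}2^d.$$

For a cell $x$, form $D_x$ by extending to $[0,2]$ every coordinate that carries the rarer symbol of $x$. Break ties in favor of $0$. Then $|D_x|\le2^{d/2}$. In a uniform cell of $D_x$, that symbol occurs $\mathrm{Bin}(k,1/2)$ times, for some $k\le d/2$. Leaving $U_0$ requires more than $3d/8$ occurrences, so
$$|D_x\setminus U_0|\le e^{-d/16}|D_x|.$$

Let $D=D_x$ for uniform $x$, and let $m=\lfloor e^{d/32}\rfloor$. For large $d$, we may take $\sigma=m2^{-d/2}/2$, so $\Lambda=O(m2^{d/2})$. Then $K_0+100\Lambda<2^d$, and
$$|U_0|+100\Lambda\,\mathbb E|D\setminus U_0|\le Ce^{-d/32}|B|.$$
Corollary 1 excludes every ratio below $ce^{d/32}$. Since $K^{1/25}=o(e^{d/32})$, the bound follows. □

**Proposition 1.** Let $m=8\log_2(3KN)$, $\kappa=8\log_2N$, and $t_B=\max\{m,\lambda|B|\}$. Discard members with $t_B>n$, and give the others weight $\omega_B=1/N$. Every true regime is retained, because $t_{B_i}\le n_i$. Maintain the set
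$$A=\Big\{x:\sum_{B\ni x}\omega_B\ge1\Big\}.$$
Process the observations in order. When $X_t\notin A$, multiply the weight of each $B\ni X_t$ by $1+\kappa/t_B$.

The potential $\sum_B\omega_Bt_B$ starts at most $n$ and rises by less than $\kappa$ per update. Thus $|A|\le\sum_B\omega_B|B|\le(1+\kappa)n/\lambda=(1+\kappa)R|U|$.

Since $1+u\ge2^u$ on $[0,1]$, regime $i$ triggers at most $\lceil t_{B_i}/8\rceil\le n_i/4$ updates. The set $A$ only grows. So if the final $\mathrm{FPR}_i$ exceeds $1/2$, each observation of regime $i$ had conditional update probability above $1/2$. By Azuma–Hoeffding, this event has probability at most $e^{-n_i/8}\le1/(3K)$. A union bound completes the proof. □

### B.6 Proof of Theorem 4(a)

**Lemma 4.** *Assume (K$_d$), and let $\varepsilon=(\log K)^{-2}$. Then $\mathcal P_K$ has $\Phi(\varepsilon)=K^{o(1)}$.*

*Proof.* Put $\delta=K^{-3}$. Let $x\in B\in\mathcal P_K$ with $|B\setminus E|\le\varepsilon|B|$, and let $o$ be the center of $B$. By symmetry, $B$ contains the ball of radius $1/K$ about $o$.

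**Finding a tube.** Draw $y$ uniformly from $o+(B-o)/2$. For fixed $s\in[1/2,1]$ and $\|z\|_2\le1/(4K)$, the point $x+s(y-x)+z$ is uniform on a subset of $B$ of volume at least $4^{-d}|B|$. It therefore misses $E$ with probability at most $4^d\varepsilon$.

With probability at least $1/2$, we have $c/K\le\|y-x\|_\infty\le2K$. Classify such $y$ by a signed coordinate attaining this norm, and by the power $\ell$ of $3/2$ with $\ell\le\|y-x\|_\infty<3\ell/2$. There are $O(\log K)$ classes, so one has probability at least $c/\log K$. Take its signed coordinate to be the positive last one.

Average over $y$ in this class, over uniform $s\in[1/2,1]$, and over uniform $z\in[-\delta\ell,\delta\ell]^{d-1}\times\{0\}$. Some $y$ has miss probability at most $C\varepsilon\log K$. Restricting to $s(y_d-x_d)\in[3\ell/4,\ell]$ multiplies this by at most $3$. For large $K$, there is thus $\theta\in[-1,1]^{d-1}$ such that $E$ fills at least half of
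$$x+\{(h\theta+z,h):3\ell/4\le h\le\ell,\ \|z\|_\infty\le\delta\ell\}.\tag{5}$$

**Counting its base points.** For one class, let $X$ be the closed set of points $x$ admitting such a tube. Rescale so that $\ell=1$. Fix a unit lattice cube $Q$, and translate it to $[0,1]^d$. Some slice of $X\cap Q$, at height $h_0$, has $(d-1)$-dimensional measure at least $|X\cap Q|$. It contains at least $c\delta^{1-d}|X\cap Q|$ points $(b,h_0)$ that are $\delta$-separated. Choose a tube (5) for each.

Apply the map $\Psi(y,h_0+h)=(y/h,1/h)$. Its Jacobian is bounded above and below on these tubes. The tube based at $(b,h_0)$ becomes
$$\{(\theta+tb+tz,t):1\le t\le4/3,\ \|z\|_\infty\le\delta\}.$$
These images lie in a bounded region and have $c\delta$-separated directions $(b,1)$. The image of $E$ fills a constant fraction of each. After a constant rescaling, each fills a constant fraction of a round $c\delta$-tube in the unit ball with the same direction.

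Now (K$_d$) gives $|E\cap Q^*|\ge c_\gamma\delta^\gamma|X\cap Q|$, where $Q^*$ is the concentric cube of side $5$. Summing over cubes and classes yields $\Phi(\varepsilon)\le1+C_\gamma K^{3\gamma}\log K$ for every $\gamma>0$. □

Fix $\gamma>0$. Apply Theorem 1 with this $\varepsilon$, $\beta=1/3$, $L=1$, and $G=\lceil K^{\gamma/3}\rceil$. Then $r\le3/\gamma+1$. For large $K$, both $rG^2$ and $3\Phi(\varepsilon)^r$ are at most $K^\gamma$. □

### B.7 Proof of Theorem 4(b)

It suffices to treat $d=2$, since multiplying all regimes by $[0,1]^{d-2}$ preserves masks. Call a parallelogram *$N$-tame* if it is the image of the unit square under an affine map such that the map and its inverse have coefficients bounded by $N$ in absolute value.

**Lemma 5.** *Let $\ell\ge2$ be an integer, let $0<q<1/2$, and put $N=\lceil\exp(C\ell^3/q)\rceil$. There are families of screens and decoys, each with at most $N$ members and all $N$-tame, such that:*

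- *the areas of the screens sum to at most $q$;*
- *the decoys have areas in $[1/N,1]$ and cover the unit square;*
- *at most a $2^{-\ell}$ fraction of each decoy lies outside the screens.*

*Proof.* Use coordinates $(t,y)$. A *strip* of height $h$ is a set $\{0\le y-a-bt\le h\}$. Its *double* has the same midline and twice the height. Put $\tau=1/\ell$, and let $J$ be an even integer of order $C\ell^2/q$.

**Basic configuration.** Set $t_i=1+4i/J$. For each $\xi\in\{0,1\}^J$, take the strip of height $2^{-J}$ with lower edge
$$y_\xi(t)=\sum_{i=1}^J\xi_i2^{-i}(1-t/t_i).$$
The heights sum to $1$, and all doubles lie in $\{|y|\le3+|t|\}$.

For $t\in[0,\tau]$, the factors $1-t/t_i$ lie in $[1-\tau,1]$ and are nondecreasing in $i$. Passing to the next $\xi$ in binary order therefore raises $y_\xi(t)$ by at most $2^{-J}$. The first strip starts at $0$, and the last ends at height at least $1-\tau$. Hence the strips cover $[0,\tau]\times[0,1-\tau]$.

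For $t\in[t_{i-1},t_i]$ with $1\le i\le J/2$, the digits after the $i$th contribute at most
$$\sum_{k>i}2^{-k}\,\frac{4(k-i+1)}J\le\frac{12\cdot2^{-i}}J$$
in absolute value. Over this interval, all doubles sharing their first $i$ digits lie in one parallelogram of height $C2^{-i}/J$. Summing over prefixes and $i$, the doubles over $t\in[1,3]$ are covered by parallelograms of total area at most $C/J$.

**Refinement.** Consider a strip $\{0\le y-a-bt\le h\}$ and an interval $[s,s+\tau\Delta]\subseteq[0,1]$, where $1/\Delta$ is an integer. Put $p=40/\Delta$. Place $p$ copies of the basic configuration using the maps
$$(t,y)\mapsto\Big(s+\Delta t,\ a+b(s+\Delta t)+\frac hp\Big(k+\frac y{1-\tau}\Big)\Big),\qquad0\le k<p.$$
The resulting child strips cover the parent over $[s,s+\tau\Delta]$, and their heights sum to $h/(1-\tau)$. Over $[0,2]$, their doubles lie within vertical distance $10h/(\Delta p)=h/4$ of the parent, hence inside its double. Over $[s+\Delta,s+3\Delta]$, their doubles are covered by parallelograms of total area at most $C\Delta h/J$. Declare these parallelograms to be screens.

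**Recursion.** At level $l=1,\dots,\ell$, put $\Delta=2^{-l}$ and partition $[0,1]$ into intervals of length $\tau\Delta$. Over each interval, refine every strip attached to its parent interval, and attach the children to it. At level one, refine the strip $0\le y\le1$.

The heights attached to any interval sum to at most $(1-\tau)^{-\ell}\le4$. Each level therefore creates screens of total area at most $C\ell/J$. Over all levels, the total is at most $C\ell^2/J\le q$.

For each final strip, attached to an interval starting at $s$, let its part over $[s,s+1]$ be a decoy. These decoys cover the unit square. Consider a point of a decoy with $t-s\in[2^{-l},2^{1-l}]$, where $1\le l\le\ell$. It lies in the double of the level-$l$ ancestor. Also, $t$ exceeds the start of that ancestor's interval by between $2^{-l}$ and $3\cdot2^{-l}$. The point is therefore screened. Only the part with $t-s<2^{-\ell}$ can be unscreened.

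A refinement changes slopes by at most $h/20$, and heights at least halve at each level. All slopes are thus bounded. All counts and reciprocal side lengths are at most $\exp(C\ell(J+\ell))$, which gives the stated bounds in $N$. □

**Masking the screens.** Take $\ell=\lceil\log_2m\rceil+1$. We prove the following by induction on $j\ge0$, with exponents $a_j$ depending only on $j$.

> Let $M\ge m$, $0<\beta<1/2$, and $P=NM/\beta$. The unit square has an $(M,\beta)$-mask made of $P^{a_j}$-tame regimes. With probability at least $1-\beta$, it has at most $P^{a_j}$ regimes, all with support at least $m$, and their total area is at most $(2q)^j$.

For $j=0$, use the square itself, with Poisson support of mean $100M^2/\beta^2$. The KL bound in the proof of Lemma 3 and Chebyshev's inequality give the claim.

For $j\ge1$, put
$$\Lambda=36M^2N/\beta^2,\qquad T=\lceil3\Lambda/(\beta q^j)\rceil.$$
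Compress the configuration of Lemma 5 vertically by the factor $T$, and stack $T$ copies. The screens still have total area at most $q$. Let $D$ be uniform among the at most $NT$ decoys, whose areas now lie in $[1/(NT),1/T]$. On the unscreened part of the square,
$$w\ge m(1-1/m)^{m-1}/N\ge1/N.$$
The first term of (4) is then $\beta/6$. Choose $M'\ge m$ so that the second is also at most $\beta/6$. Since $1/q\le N$, the numbers $\Lambda$, $T$, and $M'$ are bounded by powers of $P$ that depend only on $j$.

Let $Y$ be the decoy sample, $Z$ the screen sample, and $\Pi=\Pi([0,1]^2,M)$. By induction and affine invariance, each screen has an $(M',\beta/(3NT))$-mask of level $j-1$. Let $\Omega$ be the union of independent such masks. Consecutive samples in the list
$$Y+\Omega,\qquad Y+\Omega+Z,\qquad Y+\Omega+Z+\Pi,\qquad Y+\Omega+\Pi$$
are within total variation $\beta/3$. So $Y+\Omega$ is an $(M,\beta)$-mask for the square, and the screens themselves are no longer regimes.

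With probability at least $1-2\beta/3$, all the smaller masks meet their bounds and there are at most $3\Lambda/\beta$ decoys. The total area is then at most $q(2q)^{j-1}+q^j\le(2q)^j$. The number of regimes is polynomial in $P$. So is their tameness, because composing tame maps loses only polynomially. This completes the induction.

Finally, take $M=100m$, $\beta=0.1$, and $q=C_j\ell^3/\log K$. If $q\ge1/2$, the theorem follows from $\rho\ge1$. Otherwise $P\le\exp(C\ell^3/q)$, so a large enough $C_j$ gives $10P^{a_j}\le K$. All regimes then belong to $\mathcal P_K$, and Lemma 2 forces $\rho\ge(2q)^{-j}/2$. □

## C LIMITATIONS AND FUTURE WORK

Algorithm 1 solves minimum-volume covering problems, and we make no claim of computational efficiency. The upper and lower exponents in Theorems 2 and 3 do not match. Theorem 4(a) allows a growing ratio, so we do not know whether subpolynomial support gives a constant ratio for parallelepipeds.

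The model excludes unbounded tails and dependence between overlapping windows. The upper bounds hold for every regime schedule, while the lower bounds use randomly ordered schedules. Long visits to a regime could reveal labels and reduce the cost. Determining how much they help is a natural next question.
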